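# Relaxation Times and Order in a Spin System with a Given Coupling Matrix: Short Proofs

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a restricted Boltzmann machine with a few delocalized patterns of strengths $\mu_1\ge\mu_2\ge\cdots$. Anonymous (2026) shows that for $\beta<1/\mu_1$ the $k$-th singular direction has variance close to $1/(1-\beta\mu_k)$. Its relaxation time has the same value, up to an error controlled by the Poincaré constant. We give a short proof of the whole theorem. A triangle inequality bounds the moments, one integration by parts gives all variances and covariances, and the maximal correlation of the two layers bounds the Poincaré constant. The only outside tools are Hoeffding's lemma and the Efron–Stein inequality. The constants become polynomial in the number of patterns, and the two-sided estimate of the relaxation times becomes uniform in the system size for every $\beta<1/\mu_1$. We also shorten the proofs of the two accompanying theorems on order.

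## 1 Introduction

A trained Boltzmann machine is a spin system with one specific coupling matrix, so statements about it must hold without an average over the couplings. For the Hamiltonian

$$H(x)=-\tfrac12\,x^\top Jx,\qquad x\in\{\pm1\}^N,$$

Anonymous (2026), called the *source paper* below, derives such statements from the spectrum of $J$. We take as its main result its Theorem 4.4, which assigns a variance and a relaxation time to each singular direction of a bipartite coupling.

The original proof of that theorem has three parts. It obtains exponential moments by comparing a marginal with the uniform measure. It then solves one system of three equations for the variances and one of four for the covariances. Finally it bounds the Poincaré constant using the theorems of Eldan et al. (2022) and Mikulincer & Sohn (2025), whose proofs use stochastic localization. We replace all three parts.

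- **Moments.** Since $|\tanh y|\le|y|$, the projection of a configuration on the patterns is bounded pointwise in terms of sums of conditionally independent, centered variables.
- **Variances and covariances.** Computing one Dirichlet form in two ways gives every entry of the covariance matrix. No linear system arises.
- **The Poincaré constant.** Functions of different layers are orthogonal for the Dirichlet form. With the Efron–Stein inequality, this bounds the maximal correlation of the layers (Lemma 4.2) and removes the need for both external theorems.

The other two theorems of the source paper, its Theorems 3.3 and 3.4, concern order. We prove them together by Jensen's inequality and a completion of the square (Theorem 3.1). No result of the source paper is assumed.

## 2 Setting

Let $J$ be symmetric with zero diagonal. The symbols $\mathbb E$, $\operatorname{Var}$ and $\operatorname{Cov}$ refer to $\mu_\beta(x)\propto e^{-\beta H(x)}$, and $\mathbb E_0$ refers to the uniform measure. Linear functions are centered because $\mu_\beta(-x)=\mu_\beta(x)$. For a vector $a$ we write $\|a\|$ for its Euclidean norm and $\kappa_4(a)=\|a\|_4^4=\sum_i a_i^4$.

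Two independent samples have *overlap* $q_{ab}=\langle x^a,x^b\rangle/N$. With $C=\mathbb E[xx^\top]$, expanding the square gives

$$\mathbb E[q_{ab}^2]=\|C\|_F^2/N^2. \tag{1}$$

In *Gibbs sampling*, each coordinate is redrawn from its conditional law at rate one. The generator and the Dirichlet form are

$$\mathcal L\varphi=\sum_i\big(\mathbb E[\varphi\mid x_{\setminus i}]-\varphi\big),\qquad \mathcal E(\varphi,\psi)=-\mathbb E[\varphi\,\mathcal L\psi].$$

The *Poincaré constant* $\lambda_P$ is the minimum of $\mathcal E(\varphi,\varphi)/\operatorname{Var}\varphi$ over nonconstant $\varphi$. For a centered $\varphi\ne0$, the *integrated autocorrelation time* is

$$\tau_\varphi=\frac1{\operatorname{Var}\varphi}\int_0^\infty\mathbb E[\varphi\,e^{t\mathcal L}\varphi]\,\mathrm dt .$$

A *bipartite* system has $x=(\sigma,\tau)\in\{\pm1\}^m\times\{\pm1\}^n$ and $J=\left(\begin{smallmatrix}0&W\\W^\top&0\end{smallmatrix}\right)$. Given either layer, the spins of the other are independent.

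## 3 The order parameter

We state the general and the bipartite case together. All proofs are in Appendix A.

**Theorem 3.1 (Order).** *Let $\theta\in(1,2]$ and $\varepsilon=\theta-1$, and let $w,u,v$ be unit vectors.*

*(a) Suppose $J=\lambda_1ww^\top+J_{\rm bulk}$ and $\beta\lambda_1=\theta$. Put $\rho=\beta\|J_{\rm bulk}\|_{\rm op}$, $\kappa=\kappa_4(w)$ and $X=\langle w,x\rangle$. Then*

$$\mathbb E[X^2]\ge\frac4{3\varepsilon}\Big[\frac{3\varepsilon^2}{16\kappa}-\rho N-\frac12\log\frac2\varepsilon\Big],\qquad \mathbb E[q_{ab}^2]\ge\Big(\frac{\mathbb E[X^2]}N\Big)^2 .$$

*(b) Suppose $W=\mu uv^\top+W_{\rm bulk}$ and $\beta\mu=\theta$. Put $\rho=\beta\|W_{\rm bulk}\|_{\rm op}$, $\kappa=\max\{\kappa_4(u),\kappa_4(v)\}$, $X=u^\top\sigma$ and $Y=v^\top\tau$. Then*

$$\mathbb E[XY]\ge\frac2{3\varepsilon}\Big[\frac{3\varepsilon^2}{8\kappa}-2\rho\sqrt{mn}-\frac12\log\frac2\varepsilon\Big],\qquad \mathbb E[q_{ab}^2]\ge\Big(\frac{2\,\mathbb E[XY]}N\Big)^2 .$$

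If $\kappa\le M^2/N$ in (a), or $m=n$ and $\kappa\le M^2/n$ in (b), substitution gives

$$\mathbb E[q_{ab}^2]^{1/2}\ge\frac{\varepsilon}{4M^2}-\frac{4\rho}{3\varepsilon}-\frac{2\log(2/\varepsilon)}{3\varepsilon N}.$$

These bounds imply Theorems 3.3 and 3.4 of the source paper, which have $1/12$ and $1/6$ in place of $3/16$ and $3/8$.

## 4 Relaxation times

### 4.1 Bipartite coupling: the singular directions

Let $W=\sum_{k\le r}\mu_ku_kv_k^\top$, with orthonormal families $(u_k)$ and $(v_k)$ and with $\mu_1\ge\dots\ge\mu_r>0$. Define

$$\theta_k=\beta\mu_k,\qquad w_k=\frac{(u_k,v_k)}{\sqrt2},\qquad \xi_k=\langle w_k,x\rangle,\qquad \kappa_*=\max_{k\le r}\max\{\kappa_4(u_k),\kappa_4(v_k)\}.$$

**Theorem 4.1 (Directional relaxation times).** *Suppose $\theta_1<1$, and set $K=8r/(1-\theta_1)$, $C_1=K^4$ and $C_R=K^3/3$. The following hold for all $m,n$ and all $j,k\le r$.*

*(i) The variance satisfies*
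$$\Big|\operatorname{Var}\xi_k-\frac1{1-\theta_k}\Big|\le\frac{C_1\kappa_*}{1-\theta_k}.$$

*(ii) If $\kappa_*\le(1-\theta_1^2)/(9C_1)$, then*
$$\tau_{\xi_k}=\frac{1+\delta_k}{1-\theta_k},\qquad\text{where}\quad \delta_k\ge-\frac{2C_R\kappa_*}{1-\theta_k}\quad\text{and}\quad|\delta_k|\le\frac{2C_R\kappa_*}{\lambda_P}.$$

*(iii) If $j\ne k$, then $|\operatorname{Cov}(\xi_j,\xi_k)|\le C_1\kappa_*/(1-\theta_1)$.*

*(iv) If $\theta_1<1/2$, then $\lambda_P\ge1-2\theta_1$. Under the hypothesis of (ii), $\lambda_P\ge(1-\theta_1)/2$. For the flat pattern ($r=1$, $m=n$, $u_1=v_1=n^{-1/2}\mathbf 1$), $\inf_n\lambda_P>0$ at every $\theta_1<1$.*

Since $1/(1-\theta_k)\le2/(1-\theta_k^2)$, this contains Theorem 4.4 of the source paper. The second assertion of (iv) is an addition. It makes the error in (ii) of order $\kappa_*$ for any fixed $r$ and any $\theta_1<1$.

*Proof sketch.* Let $h=\beta Jx$, and let $\Pi$ project on the range of $J$. Then

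$$\|\Pi x\|\le\|\Pi(x-\tanh h)\|+\theta_1\|\Pi x\| .$$

The first term on the right has bounded moments by conditional independence, and hence so does $\|\Pi x\|$. Linearizing $\tanh$ now gives $-\mathcal L\xi_k=(1-\theta_k)\xi_k+O(\kappa_*)$ in $L^2$. Pairing with $\xi_j$ yields (i) and (iii), and expanding in eigenfunctions yields (ii). Part (iv) follows from the next lemma. □

### 4.2 The Poincaré constant

Let $\varrho$ be the *maximal correlation* of the layers: the maximum of $\mathbb E[f(\sigma)g(\tau)]$ over centered $f,g$ of unit variance. Write $A\circ A$ for the matrix with entries $A_{ij}^2$.

**Lemma 4.2.** *In any bipartite system for which $A=\beta W$ satisfies $\|A\|_{\rm op}\le1$,*

$$1-\lambda_P\;\le\;\varrho\;\le\;\|A\|_{\rm op}+2\|A\circ A\|_{\rm op}.$$

## 5 Related work

**The source paper.** Apart from the stated improvements, Theorems 3.1 and 4.1 are due to Anonymous (2026). We keep its idea of treating $\xi_k$ as an approximate eigenfunction, with a cubic remainder bounded by Hölder's inequality. Its moment bound leads to constants exponential in $r$. For order, we keep its comparison of two pattern strengths, its Gaussian integral and its use of an exponential tilt. We dispense with the variational principle, the entropy computation and the derivatives of the free energy.

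**Conditional centering.** Controlling spins through their difference from the conditional means is the method of Chatterjee (2007). Lee et al. (2025) combine it with a high-temperature contraction to prove concentration and central limit theorems for linear statistics. Inequality (5) below is a pointwise version of that idea. Identity (8) is a form of the identity of Callen (1963). It also corresponds to the covariance relation for exchangeable pairs in Reinert & Röllin (2009).

**Spectral conditions for a gap.** Two recent results go beyond the spectral width condition of Eldan et al. (2022). Wang (2026) gives an operator norm criterion for couplings with small entries, using the integrated Bakry–Émery method and a two-spin estimate. The entrywise square of the coupling appears there too, and the flat pattern is one of the examples. Guo et al. (2026) use Lorentzian polynomials to prove $\lambda_P\ge1-\lambda_{\max}(\tanh(\beta J))$ for general $J$, with $\tanh$ applied entrywise. Their theorem implies the bound on $\lambda_P$ in Lemma 4.2. Our contribution to that bound is its elementary proof for bipartite systems.

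**Maximal correlation.** The link between $\varrho$ and two-block Gibbs samplers is classical (Liu et al., 1994; Qin & Jones, 2022), and the inequality $\lambda_P\ge1-\varrho$ is a standard consequence. Guo & Zhang (2026) use maximal correlation with a similar passage from conditionally independent blocks to single sites. Leake & Li (2026) use the maximal correlation of pairs of spins to obtain a gap in terms of the matrix $(|J_{ij}|)$. We have not seen our argument for the upper bound on $\varrho$ elsewhere.

## 6 Conclusion

Conditional independence within the layers suffices for the whole theorem on directional relaxation times. It gives the moment bound through Hoeffding's lemma and the Poincaré inequality through the Efron–Stein inequality. We have not optimized the constants, and we do not know whether the term $2\|A\circ A\|_{\rm op}$ in Lemma 4.2 can be dropped.

## A Proofs

Sections A.2 and A.3 and the proof of Lemma 4.2 in A.4 each depend only on A.1.

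### A.1 The generator and the tools

Write $h=\beta Jx$ and $\bar x_i=\mathbb E[x_i\mid x_{\setminus i}]=\tanh h_i$. Every function $\varphi$ is affine in $x_i$, with a slope $\partial_i\varphi$ that does not depend on $x_i$. The conditional variance of $x_i$ is $1-\bar x_i^2$. Therefore

$$\mathcal L\varphi=\sum_i(\bar x_i-x_i)\,\partial_i\varphi,\qquad \mathcal E(\varphi,\psi)=\sum_i\mathbb E\big[(1-\bar x_i^2)\,\partial_i\varphi\,\partial_i\psi\big]. \tag{2}$$

In particular, $-\mathcal L$ is self-adjoint and nonnegative on $L^2(\mu_\beta)$, and its kernel consists of the constants. Its least nonzero eigenvalue is $\lambda_P>0$.

Besides $|\tanh y|\le|y|$ and $|y-\tanh y|\le|y|^3/3$, we use two textbook facts (Boucheron et al., 2013, Lemma 2.2 and Theorem 3.1).

- *Hoeffding's lemma.* If $Z$ is centered and takes values in an interval of length $2c$, then $\mathbb Ee^{Z}\le e^{c^2/2}$.
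- *The Efron–Stein inequality.* If $F$ is a square-integrable function of independent variables $Z_1,\dots,Z_d$, then $\operatorname{Var}F\le\sum_i\mathbb E\operatorname{Var}(F\mid Z_{\setminus i})$.

In a bipartite system, the second fact applied conditionally on $\tau$ gives

$$\mathbb E\operatorname{Var}(\varphi\mid\tau)\le\sum_{i\le m}\mathbb E\big[(1-\bar x_i^2)(\partial_i\varphi)^2\big]. \tag{3}$$

The same holds with the layers exchanged.

### A.2 Order: proof of Theorem 3.1

In case (a), put $Q=X^2/2$ and $D=\rho N$. In case (b), put $Q=XY$, $D=2\rho\sqrt{mn}$ and $w=(u,v)/\sqrt2$. In both cases $Q\le\langle w,x\rangle^2/2$, and $\mu_\beta\propto e^{\theta Q+G}$ with $|G|\le D/2$. For $\theta'=1-\varepsilon/2$, Jensen's inequality gives

$$\exp\Big(-\frac{3\varepsilon}2\,\mathbb EQ\Big)\le\mathbb E\,e^{(\theta'-\theta)Q}\le e^{D}\,\frac{\mathbb E_0e^{\theta'Q}}{\mathbb E_0e^{\theta Q}}. \tag{4}$$

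*Step 1: the numerator.* Let $Z$ be an independent standard Gaussian variable. Since $\cosh y\le e^{y^2/2}$,

$$\mathbb E_0e^{\theta'Q}\le\mathbb E_Z\mathbb E_0\,e^{\sqrt{\theta'}Z\langle w,x\rangle}\le\mathbb E_Z\,e^{\theta'Z^2/2}=\sqrt{2/\varepsilon}.$$

*Step 2: the denominator.* For a unit vector $a$ with $\kappa_4(a)\le\kappa$, let $\psi_a(y)=\sum_i\log\cosh(ya_i)$. This is the logarithmic moment generating function of the projection of uniform spins on $a$. For $y\ge0$ we have $\psi_a'(y)\ge y-\kappa y^3/3$, and so $\psi_a(y)\ge y^2/2-\kappa y^4/12$. At $s=\sqrt{3\varepsilon/(\theta\kappa)}$ these bounds become

$$\psi_a'(s)\ge\frac s\theta,\qquad\psi_a(s)-\frac{s^2}{2\theta}\ge\frac{3\varepsilon^2}{4\theta^2\kappa}\ge L:=\frac{3\varepsilon^2}{16\kappa}.$$

In case (a), $\theta Q\ge sX-s^2/(2\theta)$, so $\mathbb E_0e^{\theta Q}\ge e^L$. In case (b),

$$\theta Q=sX+sY-\frac{s^2}\theta+\theta\Big(X-\frac s\theta\Big)\Big(Y-\frac s\theta\Big).$$

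Apply $e^z\ge1+z$ to the last term. As $X$ and $Y$ are independent under $\mathbb E_0$,

$$\mathbb E_0e^{\theta Q}\ge e^{\psi_u(s)+\psi_v(s)-s^2/\theta}\Big[1+\theta\Big(\psi_u'(s)-\frac s\theta\Big)\Big(\psi_v'(s)-\frac s\theta\Big)\Big]\ge e^{2L}.$$

Taking logarithms in (4) proves the bounds on $\mathbb E[X^2]$ and $\mathbb E[XY]$.

*Step 3: the overlap.* Every unit vector $a$ satisfies $0\le a^\top Ca\le\|C\|_F$. In case (a), $\mathbb E[X^2]=w^\top Cw$. In case (b), $2\,\mathbb E[XY]$ is the difference of the values of $a^\top Ca$ at $a=(u,\pm v)/\sqrt2$. Both quantities are thus at most $\|C\|_F$ in absolute value, and (1) finishes the proof. □

### A.3 Directional relaxation times: proof of Theorem 4.1 (i)–(iii)

Let $e_1,\dots,e_{2r}$ be the orthonormal vectors $(u_k,0)$ and $(0,v_k)$. Let $\Pi$ be the orthogonal projection on their span, which is the range of $J$, and put $S=\sqrt{2r}\,\|\Pi x\|$.

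*Step 1: $\mathbb ES^6\le K^6$.* Since $h=\beta J\Pi x$, we have $\|\Pi\bar x\|\le\|\bar x\|\le\|h\|\le\theta_1\|\Pi x\|$. The triangle inequality gives

$$(1-\theta_1)\,\|\Pi x\|\le\|\Pi(x-\bar x)\|. \tag{5}$$

Let $\zeta_l=\langle e_l,x-\bar x\rangle$. The vector $e_l$ is supported on one layer. Given the other layer, $\zeta_l$ is a sum of independent centered terms with ranges of length $2|e_{l,i}|$. Hoeffding's lemma gives $\mathbb Ee^{\pm\zeta_l}\le\sqrt e$, whence $\mathbb E\zeta_l^6\le720\,\mathbb E\cosh\zeta_l\le4^6$. By (5) and convexity of the cube on $[0,\infty)$,

$$\mathbb ES^6\le\frac{(2r)^3}{(1-\theta_1)^6}\,\mathbb E\Big(\sum_l\zeta_l^2\Big)^3\le\frac{(2r)^5}{(1-\theta_1)^6}\sum_l\mathbb E\zeta_l^6\le K^6 .$$

*Step 2: linearization.* The field $h$ lies in the span of the $e_l$, so

$$\|h\|_4\le\kappa_*^{1/4}\sum_l|\langle e_l,h\rangle|\le\kappa_*^{1/4}\sqrt{2r}\,\|h\|\le\kappa_*^{1/4}S. \tag{6}$$

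Also $\|w_k\|_4\le\kappa_*^{1/4}$, $|\xi_k|\le S$ and $\langle w_k,h\rangle=\theta_k\xi_k$. Put $R_k=\langle w_k,\bar x-h\rangle$. By (2) and Hölder's inequality,

$$\mathcal L\xi_k=-(1-\theta_k)\xi_k+R_k,\qquad|R_k|\le\tfrac13\|w_k\|_4\|h\|_4^3\le\tfrac13\kappa_*S^3. \tag{7}$$

*Step 3: parts (i) and (iii).* Evaluate $\mathcal E(\xi_j,\xi_k)$ once by (7) and once by (2):

$$(1-\theta_k)\,\mathbb E[\xi_j\xi_k]-\mathbb E[\xi_jR_k]=\mathbf 1_{j=k}-\mathbb E\sum_iw_{j,i}w_{k,i}\,\bar x_i^2. \tag{8}$$

By Hölder's inequality and (6), the last sum has absolute value at most $\|w_j\|_4\|w_k\|_4\|h\|_4^2\le\kappa_*S^2$. Using Step 1 and $K\ge8$, we obtain

$$\big|(1-\theta_k)\operatorname{Cov}(\xi_j,\xi_k)-\mathbf 1_{j=k}\big|\le\kappa_*\,\mathbb E\big[\tfrac13S^4+S^2\big]\le K^4\kappa_* .$$

Dividing by $1-\theta_k\ge1-\theta_1$ gives both parts.

*Step 4: part (ii).* Here $C_1\kappa_*\le1/9$, so $\operatorname{Var}\xi_k\ge8/9$ by (i). By (7) and Step 1,

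$$\eta:=\big(\mathbb E[R_k^2]/\operatorname{Var}\xi_k\big)^{1/2}\le2C_R\kappa_* .$$

Expand the centered function $\xi_k/\sqrt{\operatorname{Var}\xi_k}$ in orthonormal eigenfunctions of $-\mathcal L$. Let $\nu_l\ge\lambda_P$ be the eigenvalues and $p_l$ the squared coefficients, which sum to one. With $\alpha=1-\theta_k$,

$$\tau_{\xi_k}=\sum_l\frac{p_l}{\nu_l},\qquad\delta_k=\sum_lp_l\,\frac{\alpha-\nu_l}{\nu_l},\qquad\sum_lp_l(\alpha-\nu_l)^2=\eta^2,$$

where the last identity comes from (7). Thus $\sum_lp_l|\alpha-\nu_l|\le\eta$, which gives $|\delta_k|\le\eta/\lambda_P$. Since $(\alpha-\nu)/\nu\ge(\alpha-\nu)/\alpha$ for all $\nu>0$, it also gives $\delta_k\ge-\eta/\alpha$. □

### A.4 The Poincaré constant: proofs of Lemma 4.2 and Theorem 4.1 (iv)

**Proof of Lemma 4.2.** Write $\gamma=\|A\|_{\rm op}+2\|A\circ A\|_{\rm op}$.

*Step 1: $\lambda_P\ge1-\varrho$.* Let $\varphi$ be centered with unit variance. Put $\varphi_1=\mathbb E[\varphi\mid\sigma]$, $\varphi_2=\mathbb E[\varphi\mid\tau]$ and $s=\mathbb E[\varphi_1^2+\varphi_2^2]$. The definition of $\varrho$ gives $2\,\mathbb E[\varphi_1\varphi_2]\le\varrho s$. By Cauchy–Schwarz,

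$$s=\mathbb E[\varphi(\varphi_1+\varphi_2)]\le\sqrt{(1+\varrho)s},$$

so $s\le1+\varrho$. Adding (3) over the two layers gives $\mathcal E(\varphi,\varphi)\ge2-s\ge1-\varrho$.

*Step 2: if $g$ depends only on $\tau$, then $\mathbb E\operatorname{Var}(\mathcal Lg\mid\tau)\le\gamma^2\,\mathcal E(g,g)$.* Let $i$ run over the first layer and $j$ over the second, and label the entries of $A$ accordingly. Put $z_j=\operatorname{sech}(h_j)\,\partial_jg$, so that $\mathbb E\|z\|^2=\mathcal E(g,g)$ by (2).

Flipping $\sigma_i$ changes $h_j$ to $h_j-2A_{ij}\sigma_i$. By (2) and the identity $\tanh a-\tanh b=\sinh(a-b)\operatorname{sech}a\operatorname{sech}b$,

$$\partial_i\mathcal Lg=\sum_j\partial_i\bar x_j\,\partial_jg=(Bz)_i,\qquad B_{ij}=\tfrac12\sinh(2A_{ij})\operatorname{sech}(h_j-2A_{ij}\sigma_i).$$

For $|a|\le1$, the power series of $\sinh$ gives $|\frac12\sinh2a-a|\le(\frac12\sinh2-1)|a|^3\le a^2$. The function $\operatorname{sech}$ is bounded by $1$ and is $\frac12$-Lipschitz. Hence

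$$|B_{ij}-A_{ij}\operatorname{sech}h_j|\le2A_{ij}^2 .$$

The matrix $(A_{ij}\operatorname{sech}h_j)$ has norm at most $\|A\|_{\rm op}$. A matrix whose entries are dominated in absolute value by those of $2A\circ A$ has norm at most $2\|A\circ A\|_{\rm op}$. So $\|B\|_{\rm op}\le\gamma$ at every configuration, and (3) gives

$$\mathbb E\operatorname{Var}(\mathcal Lg\mid\tau)\le\mathbb E\|Bz\|^2\le\gamma^2\,\mathcal E(g,g).$$

*Step 3: $\varrho\le\gamma$.* Let $f(\sigma)$ and $g(\tau)$ attain $\varrho$. The function $\mathbb E[f\mid\tau]$ has $L^2$ norm at most $\varrho$ and inner product $\varrho$ with $g$, so it equals $\varrho g$. Likewise $\mathbb E[g\mid\sigma]=\varrho f$. By (3) for the second layer,

$$\mathbb E\operatorname{Var}(f\mid\tau)=1-\varrho^2=\mathbb E\operatorname{Var}(g\mid\sigma)\le\mathcal E(g,g). \tag{9}$$

Since $f$ and $g$ depend on disjoint sets of coordinates, $\mathcal E(f,g)=0$ by (2). Therefore

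$$\varrho\,\mathcal E(g,g)=\mathbb E\big[(f-\varrho g)\,\mathcal Lg\big]=\mathbb E\operatorname{Cov}(f,\mathcal Lg\mid\tau)\le\gamma\,\mathcal E(g,g).$$

The inequality is Cauchy–Schwarz, combined with (9) and Step 2. As $g$ is not constant, $\mathcal E(g,g)>0$, and $\varrho\le\gamma$ follows. □

**Proof of Theorem 4.1 (iv).** Here $\|A\|_{\rm op}=\theta_1$. The row and column sums of $A\circ A$ are the squared lengths of the rows and columns of $A$, so each is at most $\theta_1^2$. Hence $\|A\circ A\|_{\rm op}\le\theta_1^2$. For $\theta_1<1/2$, Lemma 4.2 gives

$$\lambda_P\ge1-\theta_1-2\theta_1^2\ge1-2\theta_1 .$$

Next, the triangle inequality for the entrywise $\ell^4$ norm gives

$$\|A\circ A\|_{\rm op}\le\Big(\sum_{i,j}A_{ij}^4\Big)^{1/2}\le\Big(\sum_{k\le r}\theta_k\|u_k\|_4\|v_k\|_4\Big)^2\le r^2\kappa_* .$$

Under the hypothesis of (ii), $2r^2\kappa_*\le2r^2/(9K^4)\le(1-\theta_1)/2$. Lemma 4.2 then gives $\lambda_P\ge(1-\theta_1)/2$.

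The flat pattern has $\kappa_*=1/n$, so at fixed $\theta_1$ it meets that hypothesis for all but finitely many $n$. Each remaining $n$ defines a single chain, whose Poincaré constant is positive by Section A.1. □
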